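\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}
\title{A Short NP-hardness Proof for the\\ Vehicle Scheduling Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gharibi, Waslander and Boutaba proved that the Vehicle Scheduling Problem (VSP) is NP-hard for seven standard objective functions. Their proof simulates a job shop and then quotes several hardness theorems for job shops. We prove their theorem by one direct reduction from Hamiltonian path. Each vertex becomes a vehicle, all vehicles cross the same link, and two vehicles must keep a gap of 1 if their vertices are adjacent and 2 otherwise. This classical encoding handles all seven objectives with a single instance and gives NP-hardness in the strong sense. A second short reduction gives the same conclusion when all gaps and travel times equal 1, on a network with three nodes and loops.
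\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} Vehicle Scheduling Problem (VSP) was introduced by Gharibi, Waslander and Boutaba \cite{GWB} as a model for dense traffic of unmanned aerial vehicles. Their main theorem \cite[Theorem 2]{GWB} states that it is NP-hard for each of seven standard objective functions. This paper gives a short direct proof of that theorem.

In VSP, every vehicle has a fixed route through a network, and the scheduler decides when it passes each node. Time spent on a link must stay within given bounds. Two vehicles that use the same node must pass it at least a prescribed gap apart. The gap belongs to the input and may depend on the pair of vehicles.

The proof in \cite{GWB}, which is the only earlier one we know of, goes through job shop scheduling. It defines a unit-time job shop with release dates, deadlines and an optional no-wait rule, and simulates this shop in VSP. It then divides the objectives into four groups and quotes, for each group, the hardness of a shop with two or three machines \cite{LR79,Tim98,Kra00}. The combinatorial work lies in the quoted results. Coppola et al.\ \cite{Cop24} also rely on a job shop theorem for a related routing problem. Bayen, Goodman and Vinitsky \cite{BGV} study a model in which routes are chosen as well, and use reductions from sum coloring and satisfiability.

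For our purpose, a closer relative is single-machine scheduling with sequence-dependent setup times, whose connection with the traveling salesman problem is well known \cite{Pin16}. Pairwise gaps at a single point also occur in aircraft landing \cite{Bea00}. Bianco, Dell'Olmo and Giordani \cite{BDG99} treat total completion time in that setting as a cumulative traveling salesman problem. We view one node of the network in the same way. Our choice of the gaps 1 and 2 comes from the textbook reduction of Hamiltonian circuit to the traveling salesman problem \cite[Ch.~2]{GJ79}.

No-wait shops have a similar connection with the traveling salesman problem \cite{Wis72}. Lenstra, Rinnooy Kan and Brucker \cite{LRB77} reduced directed Hamiltonian path to the no-wait flow shop, with an unbounded number of machines, for both makespan and total completion time. Our second reduction follows their idea of letting one job follow another closely only along an edge. Its conclusion for makespan is already known, since Sriskandarajah and Ladet \cite{SL86} proved hardness for the three-machine no-wait job shop with unit times. We do not use any of these scheduling results in our proofs.

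\subsection{Our contribution}
We do not claim the encoding by 1 and 2 as new. What we add is the observation that it proves the whole theorem of \cite{GWB}, with no intermediate scheduling problem and no auxiliary vehicles.
\begin{itemize}
\item Section \ref{sec:hard} proves strong NP-hardness for all seven objectives, using one instance and one pair of inequalities. The only outside fact is that Hamiltonian path is NP-complete.
\item Section \ref{sec:unit} shows that unequal gaps can be avoided if the network has three nodes and loops, and all travel times are exactly 1. The main theorem does not depend on this section.
\end{itemize}
We end with some consequences and a comparison with the instances used in \cite{GWB}.

\section{Problem Definition}
Informally, a schedule gives each vehicle one time stamp for every node on its route. Links have unlimited capacity, so vehicles interact only at nodes. The following is the model of \cite{GWB}.

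\begin{definition}[VSP]
An instance consists of a connected directed graph $G$ and vehicles $1,\dots,n$. Vehicle $j$ has a walk $W_j=(W_j^1,\dots,W_j^{q_j})$ in $G$, a request time $\rho_j$, a soft deadline $d_j$, a hard deadline $d'_j$, and travel time bounds $\tau_{\min,j}^i$ and $\tau_{\max,j}^i$ for $1\le i<q_j$. Whenever $j\ne k$ and $W_j^i=W_k^r$, a gap $s_{j,k}^{i,r}$ is given.

A \emph{schedule} assigns a real number $t_j^i$ to each step $i$ of each vehicle $j$. It is \emph{feasible} if, for all applicable indices,
\begin{gather}
\rho_j\le t_j^1\le\dots\le t_j^{q_j}\le d'_j, \label{eq:window}\\
\tau_{\min,j}^i\le t_j^{i+1}-t_j^i\le\tau_{\max,j}^i, \label{eq:travel}\\
|t_j^i-t_k^r|\ge s_{j,k}^{i,r}. \label{eq:gap}
\end{gather}
The task is to minimize an objective $f$ over feasible schedules.
\end{definition}

The completion time of vehicle $j$ is $C_j=t_j^{q_j}$. Its lateness is $L_j=C_j-d_j$ and its tardiness is $T_j=\max(0,L_j)$. We put $U_j=1$ if $C_j>d_j$ and $U_j=0$ otherwise. We write $C_{\max}=\max_j C_j$ and $L_{\max}=\max_j L_j$. For weighted objectives, the input also contains weights $w_j$.

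As usual, we prove hardness of deciding whether some feasible schedule has $f\le B$ for a given bound $B$. The hardness is \emph{strong} if it persists when all numbers are written in unary.

\section{NP-hardness proof}\label{sec:hard}
We start from the following NP-complete problem \cite[Problem GT39]{GJ79}.

\begin{definition}[HAMILTONIAN PATH]
Given a simple undirected graph $H$ on $\{1,\dots,n\}$, decide whether its vertices have an ordering $\pi(1),\dots,\pi(n)$ in which every two consecutive vertices are adjacent.
\end{definition}

From $H$ we build an instance $I(H)$. The network has two nodes $a$ and $b$, with a link in each direction. Each vertex $j$ becomes a vehicle with walk $(a,b)$, both travel time bounds equal to 1, and
\[
\rho_j=0,\qquad d_j=n,\qquad d'_j=2n,\qquad w_j=1.
\]
At both nodes, the gap between vehicles $j$ and $k$ is 1 if they are adjacent in $H$, and 2 otherwise. The instance always has a feasible schedule, for example $(t_j^1,t_j^2)=(2j-1,2j)$.

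Call a schedule \emph{tight} if its completion times are $1,\dots,n$ in some order.

\begin{theorem}\label{thm:red}
The graph $H$ has a Hamiltonian path if and only if $I(H)$ has a tight feasible schedule.
\end{theorem}
\begin{proof}
Given a Hamiltonian path $\pi$, let vehicle $\pi(i)$ pass $a$ at time $i-1$ and $b$ at time $i$. Then \eqref{eq:window} and \eqref{eq:travel} hold. Consecutive vehicles are 1 apart and adjacent, and all other pairs are at least 2 apart, so \eqref{eq:gap} holds too.

Conversely, in a tight feasible schedule, consecutive arrivals at $b$ are only 1 apart, so their vertices are adjacent. The order of arrival is therefore a Hamiltonian path.
\end{proof}

It remains to see that each objective detects tightness.

\begin{theorem}\label{thm:main}
VSP is strongly NP-hard for each of these objectives:
\begin{itemize}
\item makespan, $C_{\max}$;
\item total completion time, $\sum C_j$;
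\item total weighted completion time, $\sum w_jC_j$;
\item maximum lateness, $L_{\max}$;
\item total tardiness, $\sum T_j$;
\item weighted number of tardy vehicles, $\sum w_jU_j$;
\item number of tardy vehicles, $\sum U_j$.
\end{itemize}
\end{theorem}
\begin{proof}
Take any feasible schedule of $I(H)$. Its completion times are at least 1 and pairwise at least 1 apart. Hence the $i$th smallest of them, $C_{(i)}$, satisfies
\begin{equation}\label{eq:key}
i\;\le\; C_{(i)}\;\le\; C_{\max}-(n-i).
\end{equation}

\textit{Total (weighted) completion time}: By the left inequality, $\sum C_j\le n(n+1)/2$ if and only if the schedule is tight. The weighted sum is the same, since $w_j=1$.

\textit{Makespan}: By the two inequalities together, $C_{\max}\le n$ if and only if the schedule is tight.

\textit{The other four objectives}: Each is at most 0 exactly when no vehicle misses its soft deadline. This is the condition $C_{\max}\le n$ again.

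By Theorem \ref{thm:red}, in each case some feasible schedule meets the bound if and only if $H$ has a Hamiltonian path. The instance and the bound are computable in polynomial time, and all their numbers are integers between 0 and $2n^2$.
\end{proof}

\section{Unit separation gaps}\label{sec:unit}
The proof of the main theorem is now complete. It used the freedom to set a gap for each pair of vehicles, whereas instances that come from unit-time job shops have all gaps equal to 1. We now show that the adjacencies of $H$ can be stored in the walks instead.

\begin{theorem}\label{thm:unit}
For each objective in Theorem \ref{thm:main}, VSP remains strongly NP-hard when $G$ is the complete directed graph with loops on three nodes, all gaps and travel time bounds are 1, and all request times are 0.
\end{theorem}
\begin{proof}
Let $H$ be a graph on $\{1,\dots,n\}$, let $m=n+3$, and call the nodes $a,b,c$. The walk of vehicle $j$ has $2m$ steps:
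\begin{itemize}
\item Steps $1,\dots,m$ are at $a$, except that step $j+2$ is at $c$.
\item Steps $m+1,\dots,2m$ are at $b$, except that step $m+k+2$ is at $c$ for every vertex $k$ not adjacent to $j$.
\end{itemize}
Set $d_j=mn+m-1$, $d'_j=2mn$ and $w_j=1$. Since travel times are fixed, a feasible schedule is determined by its start times $x_j=t_j^1\ge0$, through $t_j^i=x_j+i-1$. The choice $x_j=2m(j-1)$ is always feasible.

\textit{Start times are at least $m$ apart}: Suppose a feasible schedule has $0\le x_k-x_j<m$ with $j\ne k$. Let $i=\lfloor x_k-x_j\rfloor+1$, so that $1\le i\le m$ and
\[
0\le t_k^1-t_j^i=t_k^2-t_j^{i+1}<1.
\]
Steps 1 and 2 of vehicle $k$ are at $a$, so neither step $i$ nor step $i+1$ of vehicle $j$ is at $a$. The first fact forces $i=j+2$. But then $i+1=j+3\le m$, and that step is at $a$, a contradiction.

\textit{Equality requires an edge}: If $x_k-x_j=m$ in a feasible schedule, then step $k+2$ of $k$ and step $m+k+2$ of $j$ are simultaneous. The former is at $c$, so the latter is not. Hence $j$ and $k$ are adjacent.

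\textit{A Hamiltonian path gives a feasible schedule}: Given such a path $\pi$, set $x_{\pi(i)}=(i-1)m$. The hard deadlines are met. All time stamps are integers, so only simultaneous steps can violate \eqref{eq:gap}. These occur only for consecutive vehicles $j=\pi(i)$ and $k=\pi(i+1)$, where step $m+r$ of $j$ coincides with step $r$ of $k$ for $1\le r\le m$. If $r\ne k+2$, then $k$ is at $a$ and $j$ is not. If $r=k+2$, then $k$ is at $c$, while $j$ is at $b$ because $j$ and $k$ are adjacent.

\textit{The objectives}: Put $y_j=1+x_j/m$, so that $C_j=my_j+m-1$. In every feasible schedule, the $y_j$ are at least 1 and pairwise at least 1 apart. By the last two paragraphs, some feasible schedule makes them $1,\dots,n$ in some order if and only if $H$ has a Hamiltonian path. Inequality \eqref{eq:key} holds with $y$ in place of $C$. It shows that the $y_j$ are $1,\dots,n$ in some order exactly when
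\[
C_{\max}\le mn+m-1,
\]
and also exactly when
\[
\sum C_j\le \frac{mn(n+1)}{2}+n(m-1).
\]
The first bound is the common soft deadline and all weights are 1, so the other five objectives follow as in Theorem \ref{thm:main}. The construction takes polynomial time, and all its numbers are integers of magnitude $O(n^3)$.
\end{proof}

\section{Discussion and future work}
To recover a Hamiltonian path in Section \ref{sec:hard}, we used only the bound $C_j\ge1$ and the gaps at $b$. The proof is therefore unchanged if the hard deadlines and maximum travel times in $I(H)$ are raised, even to $+\infty$. It is also unchanged if each vehicle starts from its own node, so that $b$ is the only shared node.

If we instead lower the hard deadlines to $n$, then every feasible schedule is tight by \eqref{eq:key}. So deciding whether a VSP instance is feasible is itself strongly NP-hard.

For $\sum T_j$, $\sum U_j$ and $\sum w_jU_j$, the optimum of $I(H)$ is zero exactly when $H$ has a Hamiltonian path. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm approximates any of these three objectives within a finite multiplicative factor.

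The theorem of \cite{GWB} places no restriction on instances, and Theorem \ref{thm:main} proves all of it. The hard instances differ, however. Those in \cite{GWB} have unit gaps, and for most objectives they also have only two nodes and allow waiting. Our first reduction has two nodes and can allow waiting, but uses two gap values. Our second has unit gaps, but uses three nodes, loops and fixed travel times. We do not obtain unit gaps, two nodes and waiting together. Finding an equally short argument for that special case is a natural next question.

\section{Conclusion}
When vehicles share one link and their gaps are 1 on the edges of a graph and 2 elsewhere, they can arrive in consecutive unit slots exactly when they are ordered along a Hamiltonian path. Each of the seven objectives detects whether the first $n$ slots are filled. This proves the NP-hardness theorem of Gharibi, Waslander and Boutaba, in the strong sense and without any result on job shops.

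\end{document}
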